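# Recovering State-Dependent Lévy Noise in Closed Form: The Modulus of the Transition Operator and a Threshold at α = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator trained on the evolution of a Markov process learns its transition operator $P$ at one time step $t$. For a Lévy process, $P$ is a Fourier multiplier whose logarithm displays the noise. Under a nonlinear drift or a state-dependent jump law, $P$ is in general neither diagonal nor normal. This work reads the noise from the self-adjoint operator $-\frac1{2t}\log(P^*P)$. On the torus, for any $C^1$ drift and any $t$, its quadratic form on wave packets gives the real part of the Lévy–Khintchine symbol to leading order. The noise must have $C^2$ coefficients, be nondegenerate of order $\alpha>1$, and be symmetric up to a part of finite variation. The formula recovers a state-dependent spectral measure or stability index, and it tolerates any fit error that is small in operator norm.

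The threshold is sharp. For every $\alpha\le1$ and every $t$, two processes with different leading noise symbols share one transition operator. For smooth nondegenerate stable-like noise of any skewness, two recoveries remain. When $\alpha\le1$, the singular values of $P$ always give $\alpha$. For every $\alpha\in(0,2)$, the eigenvalues and eigenspaces of $P$ give the leading noise symbol once the jump kernel has a Baire-generic smooth part.

## 1 INTRODUCTION

Miñoza proposes that a trained neural operator encodes the noise of the system it was trained on, and that a pseudodifferential symbol expresses this noise in closed form. The motivating example is a nonlinear equation $dX=b(X)\,dt+\sigma\,dZ$ with $\alpha$-stable $Z$. The recovery from the operator alone, Proposition 1 of that paper, covers the multiplier $e^{-t|\xi|^\alpha}$, which has no drift and no dependence on the state. The multivariate jump measure is left outside its scope.

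The difficulty in the general case is the logarithm. The eigenvalues of $P=e^{tL}$ fix those of the generator $L$ only modulo $2\pi i/t$, and the eigenvectors need not form a basis. The drift also deforms the noise during the time step. It is therefore unclear whether $P$ contains the noise at all.

The answer depends on which of the two has the higher order. A drift has order one, and $\alpha$-stable noise has order $\alpha$. When $\alpha>1$, the modulus $|P|=(P^*P)^{1/2}$ discards the drift at high frequency, however long the time step. When $\alpha\le1$, a change of drift can cancel a change of noise exactly.

**Contributions.** All results are on the torus.

(i) A closed form for the noise symbol, for nondegenerate noise of order $\alpha>1$ that is symmetric up to finite variation. The error bound includes the fit error (§3).

(ii) A two-sided operator inequality for sectorial semigroups. It compares fractional powers of the modulus at a long time with the semigroup at a short time (§3).

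(iii) Exact counterexamples for every $\alpha\le1$ (§4).

(iv) For smooth nondegenerate stable-like noise, recovery of the index whenever $\alpha\le1$, and generic recovery of the leading noise symbol for every $\alpha<2$ and any skewness (§5).

## 2 SETUP

The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, and $e_k(x)=e^{ik\cdot x}$. The process has drift $b(x)$, diffusion matrix $\Sigma(x)$, and jump measure $\kappa(x,z)\nu(dz)$. Here $\nu$ is a symmetric Lévy measure on $\mathbb R^d$, possibly singular, and $\kappa\ge0$. With $\kappa_e,\kappa_o$ the even and odd parts of $\kappa$ in $z$, the generator is

$$Lf=b\cdot\nabla f+\operatorname{tr}(\Sigma\nabla^2f)+\frac12\int\kappa_e\,\delta_z^2f\,\nu(dz)+\int\kappa_o\,\delta_zf\,\nu(dz),$$

where $\delta_zf=f(\cdot+z)-f$ and $\delta_z^2f=f(\cdot+z)+f(\cdot-z)-2f$. The *noise symbol* is the real part of the Lévy–Khintchine symbol of $-L$,

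$$q(x,\xi)=\xi\cdot\Sigma(x)\xi+\int(1-\cos\xi\cdot z)\,\kappa_e(x,z)\,\nu(dz).$$

**Assumption 1** (regularity). The drift is $C^1$, the matrix $\Sigma$ is $C^2$, and

$$\int\Big[(1\wedge|z|^2)\|\kappa_e(\cdot,z)\|_{C^2}+(1\wedge|z|)\|\kappa_o(\cdot,z)\|_{C^1}\Big]\nu(dz)<\infty.$$

**Assumption 2** (nondegeneracy of order $\alpha\in(0,2]$). There are $c>0$ and a constant matrix $\Sigma_0\ge0$ such that $\kappa_e\ge c$, $\Sigma(x)\ge\Sigma_0$, and

$$k\cdot\Sigma_0k+\int(1-\cos k\cdot z)\,\nu(dz)\ge c|k|^\alpha\qquad(k\in\mathbb Z^d).$$

The transition operator $P=P_t$ is the solution operator of the Kolmogorov equation $\partial_su=Lu$ at a fixed time $t>0$. For $\alpha>1$ this means $P_t=e^{-tM}$ on $L^2$, with $M$ the Friedrichs extension of $-L$ (Lemma 2). Reversibility is not assumed.

The trained operator is any bounded linear $\hat P$ with $\|\hat P-P\|\le\delta$. An example is the matrix of a network's responses on its retained modes. An operator trained on densities approximates $P^*$, and one takes its adjoint.

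## 3 THE MODULUS SEPARATES NOISE FROM DRIFT

Fix a smooth real window $\chi$ with $\|\chi\|_{L^2}=1$. The readout and its target are

$$S(\chi,k)=-\frac1{2t}\Big\langle\log\big(\hat P^*\hat P+\delta^2\big)\,\chi e_k,\ \chi e_k\Big\rangle,\qquad q_\chi(k)=\int\chi(x)^2q(x,k)\,dx.$$

For $\delta=0$ the bracket is a quadratic form. The size of the noise is measured by

$$\psi(k)=\|\Sigma\|_{C^2}|k|^2+\int(1-\cos k\cdot z)\,\|\kappa_e(\cdot,z)\|_{C^2}\,\nu(dz).$$

**Theorem 1** (closed form). *Let Assumptions 1 and 2 hold with $\alpha>1$. There are $C$ and $k_0$, depending only on $L$, $t$ and $\chi$, such that for $|k|\ge k_0$, $0\le\delta\le\frac12$ and $\|\hat P-P\|\le\delta$,*

$$\big|S(\chi,k)-q_\chi(k)\big|\le C\left(q_\chi(k)^{1/\alpha}\log|k|+\frac{\psi(k)^2}{\log(1/\delta)}\right).$$

*The last term is zero when $\delta=0$. In that case $S(\chi,k)/q_\chi(k)\to1$ as $|k|\to\infty$.*

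The readout uses no knowledge of the drift or of $\alpha$. For stable noise, $q_\chi$ and $\psi$ both have order $|k|^\alpha$, and the relative error is

$$O\Big(|k|^{1-\alpha}\log|k|+\frac{|k|^\alpha}{\log(1/\delta)}\Big).$$

The readout is thus accurate for $1\ll|k|^\alpha\ll\log(1/\delta)$. It cannot reach higher orders of frequency, since $S\le t^{-1}\log(1/\delta)$.

Call a symbol of index $\alpha<2$ *regular stable* if it equals $\int|\theta\cdot\xi|^\alpha\,\Gamma_x(d\theta)$ with $\Gamma_x=\kappa(x,\theta)\Gamma(d\theta)$. Here $\Gamma$ is a finite symmetric measure on the sphere that is not carried by a hyperplane. The density $\kappa$ is even in $\theta$, bounded away from zero, and bounded in $C^2$ as a function of $x$. At index $2$ the term means $\xi\cdot\Sigma(x)\xi$ with $\Sigma$ positive definite and $C^2$.

**Corollary 1** (spectral measure and local index). *Let the jumps be symmetric, let $b$ be $C^1$, and take $\delta=0$.*

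*(i) If $q$ is a finite sum of regular stable symbols with distinct indices in $(1,2]$, then $P$ determines every index. At every $x$ it determines each spectral measure $\Gamma_x$ and the Gaussian part.*

*(ii) If $q(x,\xi)=|\xi|^{\alpha(x)}$ with $\alpha(\cdot)\in C^2$ taking values in $(1,2)$, then $\log S(\chi,k)/\log|k|$ tends to the maximum of $\alpha(\cdot)$ on the support of $\chi$.*

The proof of Theorem 1 rests on the following inequality.

**Proposition 1** (powers of the modulus). *Let $T$ be m-sectorial on a Hilbert space, with $|\operatorname{Im}\langle Tf,f\rangle|\le\varepsilon\operatorname{Re}\langle Tf,f\rangle$ on its domain and $0<\varepsilon\le\frac15$. Put $U_s=e^{-sT}$, $\gamma=2\varepsilon/\pi$, and*

$$s_\pm(w)=\cos\varepsilon\int_0^w\tan(\pi u/2)^{\mp\gamma}\,du.$$

*Then for every vector $f$ and $0<w<1$,*

$$\|U_{s_+(w)}f\|\le\big\||U_1|^wf\big\|\le\|U_{s_-(w)}f\|.$$

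When $\varepsilon$ is small, both times are close to $w$. A small power of the modulus then acts in norm like the evolution over a short time, and the loss of norm over a short time measures the noise. For $\alpha>1$, adding a large constant to $M$ makes $\varepsilon$ small. This only multiplies $P$ by a known scalar.

## 4 THE THRESHOLD AT α = 1

For $\alpha\le1$, no method recovers the leading noise symbol from $P$ in general.

**Theorem 2** (different noise, same operator). *Let $0<\alpha\le1$, $t>0$ and $d\ge1$. There are two Markov processes that satisfy Assumptions 1 and 2 with this $\alpha$ and have the same transition operator at time $t$. Their noise symbols have order $|k|^\alpha$ and differ by $c\,|k_1|^\alpha\sin x_1$, with $c>0$.*

At $\alpha=1$ the pair is elementary. Let $Z$ be a standard Cauchy process and let $\eta>0$ be small. The equation

$$dX=\big(\omega+\omega\eta\cos X-\eta\sin X\big)\,ds+\big(1+\eta\cos X_-+\omega\eta\sin X_-\big)\,dZ \tag{1}$$

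has the same time-$t$ law on the circle for $\omega=0$ and $\omega=2\pi/t$, from every starting point. For $\alpha<1$ the examples have skewed jumps of finite variation, which Assumption 1 allows.

## 5 WHAT SURVIVES BELOW THE THRESHOLD

This section allows any skewness and asks for smooth coefficients.

**Assumption 3** (smooth stable-like noise). The index is $\alpha\in(0,2)$, and $L=b\cdot\nabla-Q$ preserves real functions and annihilates constants. The drift $b$ is smooth, and $Q$ is pseudodifferential of order $\alpha$ and type $(1,0)$. Up to a symbol of lower order, the symbol of $Q$ is homogeneous of degree $\alpha$, with real part $a(x,\xi)>0$ for $\xi\ne0$.

This covers $dX=b(X)\,ds+\sigma(X_-)\,dZ$ with smooth $b$, smooth invertible $\sigma$, and strictly stable $Z$ with a smooth positive spectral density. Let $\mathcal G$ be the set of positive functions in $C^\infty(\mathbb T^d\times\mathbb T^d)$, and put

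$$L_gf(x)=Lf(x)+\int\big(f(y)-f(x)\big)g(x,y)\,dy\qquad(g\in\mathcal G).$$

The added jumps have finite rate and leave $\alpha$ and $a$ unchanged.

The transition operator is compact. List its nonzero eigenvalues $z_1,z_2,\dots$ by decreasing modulus, with algebraic multiplicity. Put $\sigma_n=-t^{-1}\sum_{j\le n}\log|z_j|$, or $\sigma_n=\infty$ if there are fewer than $n$. Call $n$ a *gap* if $|z_n|>|z_{n+1}|$. At a gap, let $\Pi_n$ be the orthogonal projection onto the span of the first $n$ generalized eigenvectors. Its symbol is $\pi_n(x,k)=e_{-k}(x)(\Pi_ne_k)(x)$.

**Theorem 3** (the index, and the generic symbol). *Let Assumption 3 hold.*

*(i) If $\alpha\le1$, the singular values $s_n(P)$ satisfy $\log\log(1/s_n(P))/\log n\to\alpha/d$.*

*(ii) For $g$ in a dense $G_\delta$ subset of $\mathcal G$, the transition operator of $L_g$ has the following properties at every $t>0$. First, $\liminf_n\log\sigma_n/\log n=1+\alpha/d$. Second, $\liminf_n\sigma_n/n^{1+\alpha/d}$ is attained along a sequence of gaps, and along every such sequence*

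$$\frac1n\sum_{k\ne0}\int\Big|\pi_n(x,k)-\mathbf 1\Big\{a(x,k)\le\Big(1+\frac\alpha d\Big)\frac{\sigma_n}n\Big\}\Big|^2dx\longrightarrow0 .$$

A homogeneous function is fixed by one sublevel set and its level, so part (ii) recovers $\alpha$ and $a$ from $P$ alone. Genericity cannot be dropped. A constant $g$ adds an operator that commutes with both generators in (1), and the two transition operators stay equal.

## 6 SCOPE AND LIMITATIONS

The results recover the real part of the symbol at high frequency. They do not give the odd part of the jump measure or its finite-rate components. They do not give the drift, which is already ambiguous for constant drifts on the circle. For $\alpha>1$ and noise that is skewed at leading order, only generic recovery is proved.

Theorem 1 needs a linear surrogate with a known bound on its operator-norm error. Its dependence on that error is logarithmic, and no optimality among all estimators is claimed. Theorem 3 uses the exact operator. Its genericity is over jump kernels, and not within the smaller family of stable SDEs. No experiments are reported.

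## 7 RELATED WORK

Recovery of a Lévy law at a fixed time step is well understood under translation invariance, where the characteristic function is available (Neumann and Reiß, 2009). Proposition 1 of Miñoza belongs to this setting. Trajectory methods allow a drift but use short time steps (Li and Duan, 2020).

The ambiguity of the logarithm is the aliasing problem of Phillips (1973) and Hansen and Sargent (1983). Zeng et al. (2022) exclude it by a condition on the sampling rate. Reversibility also excludes it, since $P$ is then self-adjoint (Hansen and Scheinkman, 1995). Gobet, Hoffmann and Reiß (2004) use this for scalar diffusions. Nickl (2024) proves injectivity and stability for reversible diffusions in several dimensions. Theorem 1 treats non-reversible jump processes at an arbitrary time step, and it gives an inversion formula.

Scalar logarithmic convexity for holomorphic semigroups is due to Krein and Prozorovskaya (1960) and Miller (1975). The conformal map used below appears, in another parametrization, in Ait Ben Hassi, Chorfi and Maniar (2021). Proposition 1 combines that map with the interpolation method of Stein (1956) to obtain a two-sided operator inequality.

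Example (1) comes from semigroups of holomorphic maps of the disc (Berkson and Porta, 1978). Theorem 3(i) uses the Dirichlet quotient of Agmon and Nirenberg (1963). Theorem 3(ii) borrows from Hager (2006) and Bordeaux Montrieux and Sjöstrand (2010) the idea that small perturbations restore Weyl asymptotics through subharmonicity. Here the perturbation preserves the Markov property, and the drift may dominate.

## 8 CONCLUSION

On the torus, under Assumptions 1 and 2, one transition operator always determines the leading noise symbol exactly when the order $\alpha$ exceeds one. The symbol is then read from $-\frac1{2t}\log(P^*P)$. At and below the Cauchy index a drift can conceal the symbol. For smooth stable-like noise it cannot conceal the index, and it does not conceal the symbol when the jump kernel is generic.

## A PROOFS

Appendix A.1 proves the closed form, Appendix A.2 builds the counterexamples, and Appendix A.3 proves Theorem 3. Constants $c$ and $C$ may change from line to line.

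### A.1 The closed form

#### A.1.1 Proof of Proposition 1

The numerical range of $T$ has half-angle at most $\arctan\varepsilon<\varepsilon$. Hence $U_z$ is contractive and strongly continuous on the closed sector $\mathcal S=\{|\arg z|\le\frac\pi2-\varepsilon\}$, and holomorphic there away from $0$ (Kato, 1976, §IX.1). By analyticity $U_s$ and $U_s^*$ are injective, so $U_s$ has dense range.

On the strip $0\le\operatorname{Re}\zeta\le1$ define

$$Z(\zeta)=\cos\varepsilon\int_0^\zeta\tan(\pi u/2)^{-\gamma}\,du .$$

The tangent has nonnegative real part there. So $Z$ is continuous on the strip, holomorphic inside, and $|\arg Z'|\le\varepsilon$. The beta integral gives $Z(1)=1$.

On both boundary lines the tangent is purely imaginary, with the sign of $\operatorname{Im}\zeta$. Thus $Z(iy)$ and $Z(1+iy)-1$ lie on the boundary rays of $\mathcal S$. Integrating $Z'$ horizontally from $iy$ shows that $Z$ maps the strip into $\mathcal S$, and its interior away from $0$. Also $s_+(w)=Z(w)$ and $s_-(w)=1-Z(1-w)$.

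*Left inequality.* Let $g$ lie in a spectral subspace on which $|U_1|$ is bounded below. The function

$$F(\zeta)=U_{Z(\zeta)}|U_1|^{-\zeta}g$$

is bounded and continuous on the strip and holomorphic inside. On the left line $\|F\|\le\|g\|$. On the right line $U_{Z(\zeta)}$ is a contraction times $U_1$, and $\|U_1|U_1|^{-1-iy}g\|=\|g\|$. The three-lines theorem gives $\|F(w)\|\le\|g\|$. Take $g=|U_1|^wf$, with $f$ in such a subspace. These vectors $f$ are dense.

*Right inequality.* For any $h$ put

$$F(\zeta)=|U_1|^{1-\zeta}U_{Z(\zeta)}h.$$

On the left line $\|F\|=\|U_1U_{Z(\zeta)}h\|\le\|U_1h\|$, because the two factors commute. On the right line $\|F\|=\|U_{Z(\zeta)}h\|\le\|U_1h\|$. The three-lines theorem at $\zeta=1-w$, with $f=U_{Z(1-w)}h$, gives

$$\big\||U_1|^wf\big\|\le\|U_1h\|=\|U_{s_-(w)}f\|.$$

These vectors $f$ are dense as well. ∎

#### A.1.2 Proof of Theorem 1

**Lemma 1** (the logarithm of the modulus). *Let $T$ be as in Proposition 1 and put $H_T=-\log|U_1|$. Let $f$ be a unit vector in the domains of $T$ and $T^*$, and put $\mu=\operatorname{Re}\langle Tf,f\rangle$. Suppose $R\ge\max(2,\|Tf\|,\|T^*f\|)$ and $\varepsilon\log R\le1$. Then for $2\le\ell\le\infty$, with an absolute constant $C$,*

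$$\big|\langle\min(H_T,\ell)f,f\rangle-\mu\big|\le C\big(\varepsilon\mu\log R+1+R^2/\ell\big).$$

*Proof.* The derivative of $\|U_sf\|^2$ is $-2\operatorname{Re}\langle U_sTf,U_sf\rangle$. The difference

$$\langle U_sTf,U_sf\rangle-\langle Tf,f\rangle=\langle U_sTf,U_sf-f\rangle+\langle Tf,U_s^*f-f\rangle$$

has modulus at most $2sR^2$. Hence $\big|\|U_sf\|^2-1+2s\mu\big|\le2s^2R^2$.

For $0\le u\le\frac12$ one has $u\le\tan(\pi u/2)\le1$. So for $w\le\frac12$,

$$\cos\varepsilon\,\frac{w^{1+\gamma}}{1+\gamma}\le s_-(w)\le s_+(w)\le\frac{w^{1-\gamma}}{1-\gamma}. \tag{2}$$

In particular $s_\pm(w)/w=1+O(\varepsilon\log R)$ for $R^{-4}\le w\le\frac12$.

Let $h\ge0$ be a random variable whose law is the spectral measure of $H_T$ at $f$. Put $g_w(h)=(1-e^{-2wh})/(2w)$. Since $\mathbb E e^{-2wh}=\||U_1|^wf\|^2$, Proposition 1 gives

$$|\mathbb E g_w(h)-\mu|\le C(\varepsilon\mu\log R+wR^2)\qquad(R^{-4}\le w\le\tfrac12). \tag{3}$$

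For the lower bound take $w=\max(1/\ell,R^{-2})$ in (3). Then $g_w(h)\le\min(h,\ell)$, which gives the claim.

The upper bound needs the tail of $h$. Let $E_\lambda=\mathbf 1\{H_T>\lambda\}$. Proposition 1 gives $\|E_\lambda U^*_{s_+(w)}\|=\|U_{s_+(w)}E_\lambda\|\le e^{-w\lambda}$. Therefore

$$\|E_\lambda f\|\le\|f-U^*_{s_+(w)}f\|+e^{-w\lambda}\le s_+(w)R+e^{-w\lambda}.$$

For $\lambda\ge3$ choose $w=\lambda^{-7/8}$. Since $\gamma\le\frac17$, (2) yields $\mathbb P(h>\lambda)\le CR^2\lambda^{-3/2}$. The same bound is trivial for $\lambda<3$. Consequently, for every $w>0$,

$$\mathbb E h-\mathbb E g_w(h)=\int_0^\infty(1-e^{-2w\lambda})\,\mathbb P(h>\lambda)\,d\lambda\le CR^2w^{1/2}.$$

Take $w=R^{-4}$ and apply (3). ∎

**Lemma 2** (the numerical range). *Under the assumptions of Theorem 1, $-L$ on $C^\infty$ has an m-sectorial Friedrichs extension $M$. For some $C_0$, every unit vector $f$ in its domain satisfies $\operatorname{Re}\langle Mf,f\rangle+C_0\ge0$ and*

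$$|\operatorname{Im}\langle Mf,f\rangle|\le C_0\big(\operatorname{Re}\langle Mf,f\rangle+C_0\big)^{1/\alpha}. \tag{4}$$

*Smooth functions lie in the domain of $M^*$, which acts on them as the formal adjoint $-L^\dagger$.*

*Proof.* Let $f$ be smooth with $\|f\|=1$. Write $A_zu=\frac12(u+u(\cdot+z))$. Then $-\langle\kappa_e\delta_z^2f,f\rangle=\langle\delta_zf,\delta_z(\kappa_ef)\rangle$ and $\delta_z(\kappa_ef)=A_z\kappa_e\,\delta_zf+\delta_z\kappa_e\,A_zf$. So $-\langle Lf,f\rangle=\mathcal E+r_1+r_2$, where

$$\mathcal E=\langle\Sigma\nabla f,\nabla f\rangle+\tfrac12\int\langle A_z\kappa_e\,\delta_zf,\delta_zf\rangle\,\nu(dz),$$

$$r_1=\tfrac12\int\langle\delta_zf,\delta_z\kappa_e\,A_zf\rangle\,\nu(dz),\qquad r_2=\langle(\operatorname{div}\Sigma-b)\cdot\nabla f,f\rangle-\int\langle\delta_zf,\kappa_of\rangle\,\nu(dz).$$

Assumption 2 and Parseval give $\|f\|^2_{H^{\alpha/2}}\le C(1+\mathcal E)$.

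A nonnegative $C^2$ function satisfies $|\nabla\kappa_e|^2\le2\kappa_e\|\nabla^2\kappa_e\|_\infty$. Its square root is therefore Lipschitz with constant $C\|\kappa_e\|_{C^2}^{1/2}$, and

$$|\delta_z\kappa_e|^2\le C(1\wedge|z|^2)\|\kappa_e(\cdot,z)\|_{C^2}\,A_z\kappa_e .$$

Cauchy–Schwarz and Assumption 1 give $|r_1|\le C\mathcal E^{1/2}$.

Multiplication by a $C^1$ function is bounded on $H^{1/2}$, and $\|\delta_zf\|_{H^{-1/2}}\le2(1\wedge|z|)\|f\|_{H^{1/2}}$. By duality and interpolation,

$$|r_2|\le C\|f\|_{H^{1/2}}^2\le C(1+\mathcal E)^{1/\alpha}.$$

Since $\frac12\le\frac1\alpha<1$, the real part of $-\langle Lf,f\rangle$ is at least $\frac12\mathcal E-C$, and (4) follows for smooth $f$.

A sectorial operator has a Friedrichs extension, for which the original domain is a form core (Kato, 1976, §VI.2). Both (4) and the identity $\langle Mu,f\rangle=-\langle u,L^\dagger f\rangle$ for smooth $f$ extend from that core. ∎

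**Lemma 3** (wave packets). *For $f=\chi e_k$ and $k\ne0$,*

$$\operatorname{Re}\langle Mf,f\rangle=q_\chi(k)+O(1),\qquad\|Mf\|+\|M^*f\|\le C\psi(k).$$

*Proof.* For real $g\in C^2$,

$$e_{-k}\,\delta_z^2(ge_k)=2g(\cos k\cdot z-1)+\cos(k\cdot z)\,\delta_z^2g+i\sin(k\cdot z)\big(g(\cdot+z)-g(\cdot-z)\big). \tag{5}$$

Its modulus is at most $C\|g\|_{C^2}\big((1-\cos k\cdot z)+1\wedge|z|^2\big)$. Take $g=\chi$ for $L$ and $g=\kappa_e\chi$ for $L^\dagger$. The even jump terms and the diffusion terms are then $O(1+\psi(k))$. The drift and the odd jump terms are $O(|k|)$. Since $\psi(k)\ge c|k|^\alpha$, the norm bound follows.

Next compute $\operatorname{Re}(\bar fLf)$. By (5), the diffusion and the even jumps contribute $-\chi^2q(x,k)+O(1)$. The drift contributes $\chi\,b\cdot\nabla\chi$. The odd jumps contribute $\chi\int\cos(k\cdot z)\,\delta_z\chi\,\kappa_o\,\nu(dz)=O(1)$, because $\int(\cos k\cdot z-1)\kappa_o\,\nu(dz)=0$ by symmetry. ∎

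**Assembly.** Put $f=\chi e_k$, $\rho=\operatorname{Re}\langle Mf,f\rangle$ and $H=-t^{-1}\log|P|$. For large $|k|$,

$$c|k|^\alpha\le\rho\le C\psi(k)\le C|k|^2.$$

Let $T=t(M+\rho)$, so that $H_T=t(H+\rho)$.

Once $\rho\ge2C_0$, every unit vector $u$ in the domain has $y:=\operatorname{Re}\langle(M+\rho)u,u\rangle\ge\rho/2$. By (4), the imaginary part is at most $C_0y^{1/\alpha}\le C\rho^{1/\alpha-1}y$. So Lemma 1 applies for large $|k|$ with

$$\varepsilon=C\rho^{1/\alpha-1},\qquad\mu=2t\rho,\qquad R=C\psi(k).$$

Put $\ell=\log(1/\delta)$ and use the lemma at level $\ell+t\rho$. Subtracting $t\rho$ gives

$$\big|\langle\min(tH,\ell)f,f\rangle-t\rho\big|\le C\big(\rho^{1/\alpha}\log|k|+\psi(k)^2/\ell\big).$$

With Lemma 3, this proves the case $\delta=0$.

For $\delta>0$, the bound $\|\hat Pu\|^2\le2\|Pu\|^2+2\delta^2\|u\|^2$ and the same bound with the two operators exchanged give

$$\tfrac13(P^*P+\delta^2)\le\hat P^*\hat P+\delta^2\le3(P^*P+\delta^2).$$

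The logarithm is operator monotone, so the two logarithms differ by at most $\log3$ in norm. Finally, $-\frac12\log(P^*P+\delta^2)$ and $\min(tH,\ell)$ are functions of $H$ that differ by at most $\frac12\log2$. ∎

#### A.1.3 Proof of Corollary 1

In (i), write $q=\sum_jq_j$ with indices $\alpha_j$. Let $\nu$ be the sum of the stable Lévy measures of the reference measures $\Gamma$. Assumptions 1 and 2 hold with $\alpha$ the largest index. For fixed $k\ne0$, Theorem 1 gives

$$S(\chi,nk)=\sum_jn^{\alpha_j}\int\chi^2q_j(x,k)\,dx+O(n\log n).$$

The coefficients are positive and the exponents exceed one, so the expansion determines both. Varying $\chi$ gives $q_j(x,k)$, and homogeneity and continuity give $q_j(x,\xi)$. For $\alpha_j<2$ this function determines its symmetric spectral measure (Samorodnitsky and Taqqu, 1994, §2.4).

In (ii), let $\alpha_-$ and $\alpha_+$ be the extremes of $\alpha(\cdot)$. The assumptions hold with order $\alpha_-$ and $\nu(dz)=\min(|z|^{-d-\alpha_-},|z|^{-d-\alpha_+})\,dz$. Thus $S(\chi,k)\sim\int\chi^2|k|^{\alpha(x)}dx$, and taking logarithms gives the claim. ∎

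### A.2 Proof of Theorem 2

It suffices to treat $d=1$, since one can append independent symmetric stable coordinates. Let $\omega\in\{0,2\pi/t\}$ and $F(k)=k^\alpha-i\omega k$. Write $(k)_n=k(k+1)\cdots(k+n-1)$, and let $\Delta$ be the forward difference. The first step builds, for small $\eta>0$, a generator with

$$L_\omega e_k=-\sum_{n\ge0}\eta^n\,\frac{(k)_n^\alpha}{n!}\,\Delta^nF(k)\,e_{k+n}\qquad(k\ge1). \tag{6}$$

**Step 1: the generator.** For $\alpha=1$, (6) reads $L_\omega e_k=-(1-i\omega)(1+\eta e^{ix})k\,e_k$. This is the generator of (1), and it satisfies both assumptions for small $\eta$.

Let $\alpha<1$, and put $m_n(\xi)=(\xi)_n^\alpha\,\Delta^n(\xi^\alpha)/n!$ for $n\ge1$. We claim that

$$|m_n^{(j)}(\xi)|\le Cn^22^n\xi^{\alpha-j}\qquad(\xi\ge\tfrac12,\ j=0,1,2). \tag{7}$$

The formula $\xi^\alpha=c\int_0^\infty(1-e^{-\xi u})u^{-1-\alpha}du$ and the bound $1-e^{-u}\le u$ give

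$$|\partial^j\Delta^n\xi^\alpha|\le c\int_0^\infty u^{j-\alpha}e^{-\xi u}(1-e^{-u})^{n-1}du .$$

A negative binomial probability is at most one, so

$$e^{-\xi u/2}(1-e^{-u})^{n-1}\le\frac{(n-1)!}{(\xi/2)_{n-1}}\le\frac{2^{n-1}(n-1)!}{(\xi)_{n-1}}.$$

Hence $|\partial^j\Delta^n\xi^\alpha|\le C2^n(n-1)!\,\xi^{\alpha-1-j}/(\xi)_{n-1}$. For $\xi\ge\frac12$ one also has

$$|\partial^j(\xi)_n^\alpha|\le(2n/\xi)^j(\xi)_n^\alpha,\qquad(\xi)_n^\alpha\le2(\xi)_n\le4n\xi\,(\xi)_{n-1}.$$

The Leibniz rule gives (7).

Next, let $m\in C^2(\mathbb R)$ vanish on $(-\infty,\frac12]$ and satisfy $|m^{(j)}(\xi)|\le A\xi^{\alpha-j}$ for $j\le2$. Then

$$m(\xi)=\int(e^{i\xi z}-1)K(z)\,dz\quad(\xi\in\mathbb R),\qquad|K(z)|\le CA|z|^{-1-\alpha}. \tag{8}$$

To see this, split $m$ smoothly into dyadic pieces. The piece at scale $2^l$ is the Fourier transform of a function with integral zero that is bounded by $CA2^{l(1+\alpha)}(1+2^l|z|)^{-2}$. Since $\alpha<1$, these bounds sum to at most $CA|z|^{-1-\alpha}$, and dominated convergence gives (8).

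Let $\vartheta$ be a smooth cutoff equal to $0$ below $\frac12$ and to $1$ above $1$. Let $K_0$ and $K_n$ be the kernels of $\vartheta\,\xi^\alpha$ and $\vartheta m_n$ in (8). Define

$$J_\omega(x,z)=c_\alpha|z|^{-1-\alpha}-2\operatorname{Re}\Big(-i\omega\eta e^{ix}K_0(z)+\sum_{n\ge1}\eta^ne^{inx}K_n(z)\Big),$$

$$L_\omega f=\omega f'+\int\delta_zf\,J_\omega(\cdot,z)\,dz,$$

where $\nu(dz)=c_\alpha|z|^{-1-\alpha}dz$ has symbol $|\xi|^\alpha$. By (7) and (8), the density of $J_\omega(x,z)\,dz$ with respect to $\nu$ is $1+O(\eta)$ in $C^2$, uniformly in $z$. For small $\eta$ it is positive, and both assumptions hold.

The conjugate kernels contribute nothing to $L_\omega e_k$ for $k\ge1$, because each multiplier in (8) vanishes at $-k$. So (6) holds.

In both cases the symbol of $-L_\omega$ depends on $\omega$ only through $-i\omega(k+\eta e^{ix}k^\alpha)$ for $k\ge1$. The two noise symbols therefore differ by $(2\pi\eta/t)|k|^\alpha\sin x$.

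**Step 2: common eigenfunctions.** Take $\eta<\frac12$, and for $k\ge1$ put

$$\varphi_k=\sum_{n\ge0}(-\eta)^n\frac{(k)_n^\alpha}{n!}\,e_{k+n}.$$

Since $(k)_n^\alpha\le(k)_n$, the series converges in $C^2$, and $\|\varphi_k\|_\infty\le(1-\eta)^{-k}$. These functions do not depend on $\omega$.

Let $\tau=1+\Delta$ be the shift. Using $(k)_j(k+j)_{n-j}=(k)_n$, the coefficient of $e_{k+n}$ in $L_\omega\varphi_k$ is

$$-\eta^n\frac{(k)_n^\alpha}{n!}\big((\Delta-\tau)^nF\big)(k)=-(-\eta)^n\frac{(k)_n^\alpha}{n!}F(k).$$

Hence $L_\omega\varphi_k=-F(k)\varphi_k$. The same product identity gives

$$e_k=\sum_{j\ge0}\eta^j\frac{(k)_j^\alpha}{j!}\,\varphi_{k+j},$$

with uniform convergence because $\eta/(1-\eta)<1$. So the constants, the $\varphi_k$ and their conjugates span a dense subspace of $C(\mathbb T)$.

**Step 3: the transition law.** The operator $L_\omega$ maps $C^2$ to $C$, satisfies the positive maximum principle, and annihilates constants. Its martingale problem therefore has a solution for every initial law (Ethier and Kurtz, 1986, Theorem 4.5.4). Every solution satisfies

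$$\mathbb E\varphi_k(X_s)=e^{-sF(k)}\,\mathbb E\varphi_k(X_0).$$

By density the one-dimensional marginals are unique, so the solution is unique and Markov (Ethier and Kurtz, 1986, Theorem 4.4.2). At $s=t$ the factor equals $e^{-tk^\alpha}$ for both values of $\omega$. The two transition operators coincide. ∎

### A.3 Proof of Theorem 3

**Standing facts.** Each $L_g$ satisfies Assumption 3. Let $M$ be the closure of $-L$, or of $-L_g$, on $C^\infty$. Then $-M$ generates a semigroup on $L^2$. For $\alpha>1$ this follows from ellipticity and Gårding's inequality. For $\alpha\le1$ the symbol has order at most one and real part bounded below. The Cauchy problem is then well posed in every Sobolev space, and the semigroup preserves $C^\infty$ (Hörmander, 1985, Theorem 23.1.2).

Since $L$ is real, $a$ is even in $\xi$. Choose a real, self-adjoint, nonnegative classical operator $D$ of order one with principal symbol $a^{1/\alpha}$ and $D1=0$. Let $d_1\le d_2\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_j$. Weyl's law (Hörmander, 1968) states that, for some $v>0$,

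$$\#\{j:d_j\le K\}=vK^d+O(K^{d-1}). \tag{9}$$

In particular $\sum_{j\le n}d_j^\alpha\sim Wn^{1+\alpha/d}$ for some $W>0$.

The Hilbert–Schmidt norm of an operator on the torus is the $L^2$ norm of its symbol. For $\beta\in C_c^\infty(0,\infty)$, the operator $\beta(D/K)$ has leading symbol $\beta(a^{1/\alpha}/K)$ (Taylor, 1981, Chapter XII). Approximating an indicator by such functions and using (9) gives

$$\big\|\mathbf 1\{D\le K\}-\operatorname{Op}(\mathbf 1\{a\le K^\alpha\})\big\|_{HS}^2=o(K^d). \tag{10}$$

The power $D^\alpha$ is pseudodifferential with principal symbol $a$ (Seeley, 1967). The symmetric part of $b\cdot\nabla$ has order zero. So for some $0<\epsilon\le\frac12\min(\alpha,1)$,

$$\big|\operatorname{Re}\langle Mf,f\rangle-\langle D^\alpha f,f\rangle\big|\le C\langle(1+D)^{\alpha-\epsilon}f,f\rangle. \tag{11}$$

By closure this holds on the domain of $M$, which lies in $H^{\alpha/2}$.

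#### A.3.1 The index

Write $M=A-C_1+B$. Here $A\ge1$ is self-adjoint and elliptic of order $\alpha$, $C_1$ is a constant, and $B$ is skew-symmetric of order at most one. The commutator $[A,B]$ has order at most $\alpha$.

For smooth $f\ne0$ put $u=P_sf$ and $r(s)=\langle Au,u\rangle/\|u\|^2$. While $u\ne0$, one has $(\log\|u\|)'=C_1-r$ and

$$r'=-2\Big(\frac{\|Au\|^2}{\|u\|^2}-r^2\Big)-\frac{\langle[A,B]u,u\rangle}{\|u\|^2}\le Cr .$$

Thus $u$ never vanishes, and $c\,r(t)\le r(s)\le C\,r(0)$ on $[0,t]$. Integration gives

$$e^{-C-Cr(0)}\|f\|\le\|Pf\|\le e^{C-c\,r(t)}\|f\|.$$

Let $\mu_n\asymp n^{\alpha/d}$ be the eigenvalues of $A$. On the span of the first $n$ eigenfunctions, $r(0)\le\mu_n$. If $Pf$ is orthogonal to the first $n-1$ eigenfunctions, then $r(t)\ge\mu_n$. Such $f$ form a closed subspace of codimension at most $n-1$, in which smooth functions are dense. The min–max principle gives

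$$e^{-C-C\mu_n}\le s_n(P)\le e^{C-c\mu_n}.$$

This proves (i). ∎

#### A.3.2 The generic symbol

**Step 1: a lower bound for $\sigma_n$.** Let $G$ have finite rank, and let $V_s=e^{-s(M+G)}$. By (11),

$$\int_0^t\|V_sf\|_{H^{\alpha/2}}^2ds\le C\|f\|^2,\qquad\|V_tf\|^2\le C\int_0^t\|V_sf\|^2ds .$$

Let $f$ tend weakly to zero. The high modes contribute uniformly little to the last integral. Each low mode contributes $o(1)$ by dominated convergence. So $V_t$ is compact.

Its generalized eigenspaces for nonzero eigenvalues are finite-dimensional and invariant under the semigroup. They lie in the domain of $M$ and are invariant under $M+G$. Hence $\sigma_n(M+G)$ is the sum of the $n$ smallest real parts of eigenvalues of $M+G$, and it does not depend on $t$. When finite, it equals $\operatorname{Re}\operatorname{Tr}\big(\Pi(M+G)\Pi\big)$, where $\Pi$ projects orthogonally onto an invariant subspace of dimension $n$.

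With the constant of (11), put

$$m_n=\sum_{j\le n}\big(d_j^\alpha-C(1+d_j)^{\alpha-\epsilon}\big)\sim Wn^{1+\alpha/d}.$$

Ky Fan's minimum principle and (11) give, for large $n$,

$$\sigma_n(M+G)\ge m_n-\|G\|_1, \tag{12}$$

where $\|\cdot\|_1$ is the trace norm.

**Step 2: a perturbation that nearly attains the bound.** Let $\Pi=\mathbf 1\{D\le K\}$ have rank $n$, and put $G=-(1-\Pi)M\Pi$. The range of $\Pi$ is invariant under $M+G$. So by (11),

$$\sigma_n(M+G)\le\operatorname{Re}\operatorname{Tr}(\Pi M\Pi)\le m_n+CK^{d+\alpha-\epsilon}. \tag{13}$$

We claim that $\|G\|_1\le CK^{d+\alpha-\epsilon}$. Put $E_-=\mathbf 1\{D\le K-K^\epsilon\}$ and $E_+=\mathbf 1\{D>K+K^\epsilon\}$. For a pseudodifferential operator $Y$,

$$E_+YE_-=\int_0^\infty e^{-sD}E_+[D,Y]E_-e^{sD}\,ds,$$

so $\|E_+YE_-\|\le K^{-\epsilon}\|E_+[D,Y]E_-\|$. Every iterated commutator of $D$ with $M$ has order at most $\alpha\vee1$. Thus $\|E_+ME_-\|$ decays faster than any power of $K$, and so does its trace norm.

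The remainder $G+E_+ME_-$ has norm $O(K^{\alpha\vee1})$. By (9) it has rank $O(K^{d-1+\epsilon})$. Since $(\alpha\vee1)-1+\epsilon\le\alpha-\epsilon$, the claim follows.

**Step 3: a very small multiple suffices.** For $\zeta\in\mathbb C$, the number $-t\sigma_n(M+\zeta G)$ is the logarithm of the spectral radius of the $n$-th exterior power of $e^{-t(M+\zeta G)}$. This operator depends holomorphically on $\zeta$, so that logarithm is subharmonic (Vesentini, 1968). Put

$$u(\zeta)=m_n-2\|G\|_1-\sigma_n(M+\zeta G).$$

By (12), $u\le0$ on $|\zeta|\le2$. By Step 2, $u(1)\ge-CK^{d+\alpha-\epsilon}$.

Let $I=[0,e^{-\log^2K}]$. In the disc $|\zeta|<2$ slit along $I$, the harmonic measure of $I$ from the point $1$ is at least $c/\log^2K$. The two-constants theorem (Ransford, 1995, §4.3) gives $u(1)\le(c/\log^2K)\sup_Iu$. So some $\zeta\in I$ satisfies

$$\sigma_n(M+\zeta G)\le m_n+CK^{d+\alpha-\epsilon}\log^2K=(W+o(1))\,n^{1+\alpha/d}. \tag{14}$$

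The operator $G$ is real and $G1=0$. Its kernel $G(x,y)$ is smooth, and each of its $C^r$ norms grows at most polynomially in $K$. If $M=-L_g$, then $M+\zeta G=-L_{g'}$ with $g'=g-\zeta G(x,y)$. As $K\to\infty$, $g'\to g$ in $C^\infty$.

**Step 4: the generic set.** Let

$$\mathcal U_l=\big\{g\in\mathcal G:\ \sigma_n<(W+1/l)\,n^{1+\alpha/d}\text{ for some }n\ge l\big\}.$$

This set is dense by (14). It is open because $P$ depends norm-continuously on $g$, and the spectral radius is continuous on compact operators. The space $\mathcal G$ is open in a Fréchet space, so $\bigcap_l\mathcal U_l$ is a dense $G_\delta$.

On this set, (12) with $G=0$ gives

$$\liminf_n\sigma_n/n^{1+\alpha/d}=W .$$

This proves the first assertion of (ii).

Between consecutive gaps $\sigma_n$ is affine in $n$, so $\sigma_n-(W+1/l)n^{1+\alpha/d}$ is concave there. If it is negative at $n$, it is negative at one of the two neighbouring gaps. These gaps tend to infinity with $n$. Hence the lower limit is attained along gaps.

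**Step 5: the projection.** Take any sequence of gaps with $\sigma_n\sim Wn^{1+\alpha/d}$. Since $\sigma_n=\operatorname{Re}\operatorname{Tr}(\Pi_nM\Pi_n)$, (11) gives $\operatorname{Tr}(\Pi_nD^\alpha\Pi_n)\le(1+o(1))\sum_{j\le n}d_j^\alpha$.

Put $p_j=\langle\Pi_n\phi_j,\phi_j\rangle\in[0,1]$, so that $\sum_jp_j=n$. Then

$$\sum_j|d_j^\alpha-d_n^\alpha|\,\big|p_j-\mathbf 1_{j\le n}\big|=\sum_jp_jd_j^\alpha-\sum_{j\le n}d_j^\alpha=o(n\,d_n^\alpha).$$

For fixed $\theta>0$, (9) gives $|d_j^\alpha-d_n^\alpha|\ge c_\theta d_n^\alpha$ when $|j-n|>\theta n$ and $n$ is large. Letting $\theta$ decrease to zero shows that $\sum_j|p_j-\mathbf 1_{j\le n}|=o(n)$. This sum is the squared Hilbert–Schmidt distance from $\Pi_n$ to the projection onto $\phi_1,\dots,\phi_n$.

Finally set $K^\alpha=(1+\alpha/d)\sigma_n/n$. Then $K\sim d_n$, so that projection differs from $\mathbf 1\{D\le K\}$ by $o(n)$ in squared Hilbert–Schmidt norm. Equation (10) now gives the second assertion of (ii). ∎
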